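# Static versus unsplittable dynamic routing in directed networks under the single-source Hose model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a single-source Hose polyhedron, how much can be saved by letting the routes depend on the demand, if each demand must still travel on one path? We answer this question for directed networks. For every choice of the Hose bounds we determine, up to absolute constant factors, the largest ratio between the optimal cost with static routing and the optimal cost with unsplittable dynamic routing. There is one formula for splittable static routing and another for unsplittable static routing. Over all the single-source Hose polyhedra with $k$ receivers, both ratios have maximum $\Theta(\sqrt{k/\log k})$. This is smaller than the order $\sqrt k$ which is reached if the dynamic routing may split the traffic, or if arbitrary single-source polyhedra are allowed. The upper bounds rest on a decomposition of any unsplittable dynamic solution into subnetworks, many of which pass close to each receiver outside a small exceptional set.

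**Keywords**: *Robust Network Design, Hose Model, Unsplittable Routing, Oblivious Routing, Concentrators.*

## 1 Introduction

Consider a directed network $\mathcal G=(\mathcal V,\mathcal A)$ in which a unit of capacity on arc $a$ costs $c_a\ge0$. A source $r$ sends traffic to a set $\mathcal T$ of $k$ receivers, and the demand vector is only known to lie in a polyhedron $\mathcal D$. The *robust network design problem* (RND) asks for the cheapest capacities under which every vector of $\mathcal D$ can be routed. In the *single-source Hose model* [4, 5], $\mathcal D$ is described by a bound on the total traffic of the source and a bound on the traffic of each receiver.

The problem has four standard versions. The routing is *static* if it is fixed before the demand is known, and *dynamic* otherwise. It is *unsplittable* if each receiver is served along one path at a time, and *splittable* otherwise. Frangioni, Pascali and Scutellà [6] compared these versions. They proved that static and dynamic routing have the same cost, with or without splitting, when the source bound is at most every receiver bound or at least their sum. In [7] they extended this to polyhedra whose dominant extreme points have disjoint supports. They also pointed out in [6] that the relation between splittable static routing and unsplittable dynamic routing was not understood.

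The loss of static routing with respect to *splittable* dynamic routing has been studied extensively. In undirected networks with $n$ nodes it is $O(\log n)$, and Goyal, Olver and Shepherd [8] showed that this is tight already for the single-source Hose model. In directed networks, the loss of splittable static routing can be $\Omega(\sqrt k)$ by a construction of Azar et al. [2]. Al-Najjar, Ben-Ameur and Leguay [1], improving on Hajiaghayi et al. [10], proved a matching $O(\sqrt k)$ bound for all demand polyhedra.

In this paper we take *unsplittable* dynamic routing as the benchmark, and ask how the worst loss over all directed networks depends on the Hose bounds. To our knowledge this question has not been considered before. We solve it up to constant factors for arbitrary bounds. For instance, if $k\ge3$ receivers have bound 1 and the source has bound $B\in[1,k]$, then the worst loss has order

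$$\min\left\{B,\ \frac kB,\ \frac{B}{\ln k}\,\ln^j\!\Big(2+\frac{k\ln k}{B^2}\Big)\right\},$$

where $j=1$ for splittable and $j=2$ for unsplittable static routing. The cases of [6] are the two ends $B=1$ and $B=k$. The maximum has order $\sqrt{k/\ln k}$, and unequal receiver bounds cannot increase this order. Thus the $O(\sqrt k)$ bound implied by [1] is not tight in this setting, and even a single fixed path per receiver does better.

Some of our tools are classical. The counting in Lemma 3 extends the degree bound for dispersers (see [12]) from bipartite graphs to networks with arbitrary depth and costs. Buying a random subnetwork and connecting the receivers to it follows the approach to rent-or-buy problems in [9]. The lower bound uses random concentrators in the manner of Pinsker [11], placed in a two-level network like that of [2].

Section 2 gives the definitions and some elementary bounds. The main result is proved in Section 3, and evaluated in two special cases in Section 4. Section 5 shows by examples that the improvement over $\sqrt k$ needs both the unsplittable benchmark and the Hose structure.

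## 2 The single-source Hose model

Scaling all the bounds does not affect cost ratios. Receivers with bound zero can be dropped, and a receiver bound which exceeds the source bound can be lowered to it. Hence we assume throughout that $\mathcal T\ne\emptyset$ and

$$\mathcal D=\Big\{\,d\in\mathbb R_+^{\mathcal T}\ :\ \sum_{t\in\mathcal T}d_t\le1,\quad d_t\le b_t\quad t\in\mathcal T\,\Big\},\qquad 0<b_t\le1 .$$

We write $b(S)=\sum_{t\in S}b_t$, and $c(Q)$ for the sum of the costs of the arcs in $Q$. Distances are directed and refer to $c$. All the constants in the asymptotic notation are absolute.

A *routing template* $y$ consists of a unit $r$–$t$ flow $y^t$ for each $t\in\mathcal T$. It is unsplittable if each $y^t$ is a path. A capacity allocation $x\in\mathbb R_+^{\mathcal A}$ carries $d$ under $y$ if $\sum_t d_ty^t_a\le x_a$ for each arc $a$. As in [6], $OPT(F)$ is the least cost $\sum_a c_ax_a$ of an allocation which carries every $d\in\mathcal D$ under one template, and $OPT(G)$ is the least cost when the template must be unsplittable. In $OPT(F\ dyn)$ and $OPT(G\ dyn)$ the template may depend on $d$.

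**Definition 1** *The* losses of static routing *for $\mathcal D$ are*

$$\rho_1(\mathcal D)=\sup\frac{OPT(F)}{OPT(G\ dyn)},\qquad \rho_2(\mathcal D)=\sup\frac{OPT(G)}{OPT(G\ dyn)} .$$

*The suprema range over the directed networks with non-negative costs in which all the receivers are reachable from $r$ and $OPT(G\ dyn)>0$.*

A star centered at $r$ shows that both losses are at least 1. We shall express them through the total bound of the small receivers,

$$L(\theta)=\sum_{t\,:\,b_t\le\theta}b_t .$$

**Definition 2** *Let $j\in\{1,2\}$. A number $h\ge3$ is* $j$-admissible *if*

$$L(\theta)\le h\,\exp\big((\theta h\ln h)^{1/j}\big)\qquad\text{for all }0<\theta\le1/h. \tag{1}$$

*The infimum of the $j$-admissible numbers is denoted by $h_j(\mathcal D)$.*

The number $\max\{3,k\}$ is $j$-admissible, and so is any number larger than a $j$-admissible one.

For $S\subseteq\mathcal T$, let $OPT_1(S)$ and $OPT_2(S)$ be the values of $OPT(F)$ and $OPT(G)$ when only the receivers in $S$ have to be served. Clearly $OPT_1(S)\le OPT_2(S)$. Both functions are subadditive in $S$, because allocations can be added.

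We call $x$ a *normalized solution* if it is feasible for $(G\ dyn)$ and $\sum_a c_ax_a=1$. Every feasible allocation of positive cost becomes normalized when the costs are scaled. Given $x$, put $\mathcal A_\theta=\{a\in\mathcal A: x_a\ge\theta\}$. Since the routing is unsplittable, a demand of size at least $\theta$ can only travel in $\mathcal A_\theta$.

**Lemma 1** *Let $x$ be a normalized solution and $S\subseteq\mathcal T$. Then:*

1. *$OPT_2(S)\le\sum_{t\in S}b_t\,\mathrm{dist}(r,t)\le1+b(S)$;*
2. *if $b_t\ge\theta>0$ for all $t\in S$, then $OPT_2(S)\le1/\theta$;*
3. *$\sum_{\theta\in\{1,1/2,1/4,\dots\}}\theta\,c(\mathcal A_\theta)\le2$.*

**Proof.** For the first inequality, reserve $b_t$ along a shortest path to each $t\in S$. The vector with entries $d_t=b_t/\max\{1,b(S)\}$ on $S$, and zero elsewhere, lies in $\mathcal D$. Since $x$ carries it, $\sum_td_t\,\mathrm{dist}(r,t)\le1$, which completes part 1.

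In part 2, each $t\in S$ is reachable in $\mathcal A_\theta$. The total demand never exceeds 1, so it suffices to install capacity 1 on $\mathcal A_\theta$. This costs $c(\mathcal A_\theta)\le1/\theta$.

Part 3 holds because the powers of two not exceeding $x_a$ add up to at most $2x_a$. ■

We also need a standard way of cutting a tree into pieces, and a rounding theorem.

**Lemma 2** *Consider an arborescence with root $r$, arc weights in $[0,1]$ and total weight $w$. Its arcs can be partitioned into arborescences of weight less than 3, at most $w$ of which have a root other than $r$.*

**Proof.** While the remaining weight is at least 1, take a deepest node $v$ having weight at least 1 below it. A *branch* consists of an arc leaving $v$ together with everything below that arc, and so it has weight less than 2. Collect branches until their weight first reaches 1, and remove them as one piece. This piece has weight in $[1,3)$, so there are at most $w$ removals. Any arcs left at the end form a piece rooted at $r$. ■

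**Theorem 1** *(Dinitz, Garg and Goemans [3]) If a single-source flow $f$ in a directed network satisfies demands $d$, then $d$ has an unsplittable routing with load at most $f_a+\max_td_t$ on each arc $a$.*

## 3 Static versus unsplittable dynamic routing

### 3.1 The upper bound

A subnetwork $Q$ is *rooted* if it contains $r$ and all its nodes are reachable from $r$ inside $Q$. Let $\mathrm{dist}(Q,t)$ be the least distance in $\mathcal G$ from a node of $Q$ to $t$.

We allow arcs to be subdivided: an arc is replaced by a path whose arcs inherit its capacity and share its cost equally. This preserves normalized solutions and the values $c(\mathcal A_\theta)$ and $OPT_j(S)$.

**Lemma 3** *Let $x$ be a normalized solution, let $1/\theta$ and $\gamma$ be positive integers, and let $0<\varepsilon<1$. Let $S$ be a set of receivers with $\theta\le b_t<2\theta$. After a subdivision of the arcs, there is a finite family $(Q_i)$ of rooted subnetworks with the following properties:*

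- *$\sum_i c(Q_i)\le3c(\mathcal A_\theta)+48\gamma/\varepsilon$;*
- *the set $S'$ of those $t\in S$ with $\mathrm{dist}(Q_i,t)<\varepsilon$ for fewer than $\gamma$ indices $i$ satisfies $b(S')\le4(8/\varepsilon)^\gamma$.*

**Proof.** Put $K=24\gamma/\varepsilon$ and give each arc $a$ the weight $c_a(1+Kx_a)$. Subdivide the arcs so that all the weights are at most 1.

Let $U$ be the set of nodes reachable from $r$ by a path in $\mathcal A_\theta$ of cost at most 2, and let $\mathcal A'$ consist of the arcs of $\mathcal A_\theta$ with tail in $U$. Take a shortest path arborescence of $\mathcal A_\theta$ spanning $U$. Attach every other arc of $\mathcal A'$ at its tail, with a new copy of its head as a leaf. The result is an arborescence with arc set $\mathcal A'$ and weight at most $c(\mathcal A_\theta)+K$. Partition it into pieces $R_i$ by Lemma 2.

The root of each piece lies in $U$. Let $Q_i$ consist of $R_i$, viewed again in $\mathcal G$, and of a shortest path from $r$ to its root. These paths cost at most 2 each, and at most $c(\mathcal A_\theta)+K$ of them are non-empty. Therefore

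$$\sum_ic(Q_i)\le c(\mathcal A_\theta)+2\big(c(\mathcal A_\theta)+K\big),$$

as required. Complete the family with $\gamma$ copies of the one-node network $\{r\}$. They cost nothing, and they ensure that $\mathrm{dist}(r,t)\ge\varepsilon$ for all $t\in S'$.

It remains to bound $b(S')$. For a set $J$ of indices of pieces, let

$$v(J)=\sum_{i\in J}\ \sum_{a\in R_i}c_ax_a .$$

The pieces are arc-disjoint and have weight less than 3. Hence

$$v(J)\le1\quad\text{for all }J,\qquad v(\{i\})\le\frac3K=\frac{\varepsilon}{8\gamma}\quad\text{for all }i. \tag{2}$$

For $t\in S'$, let $I(t)$ be the set of indices of pieces with $\mathrm{dist}(Q_i,t)<\varepsilon$, so that $|I(t)|<\gamma$. Let $S(J)=\{t\in S':I(t)\subseteq J\}$. We claim that

$$|S(J)|\ge1/\theta\quad\Longrightarrow\quad v(J)\ge\varepsilon/2 . \tag{3}$$

Indeed, give demand $\theta$ to $1/\theta$ receivers of $S(J)$, and zero to all the others. This vector lies in $\mathcal D$, so $x$ carries it on paths $P_t\subseteq\mathcal A_\theta$. Since $\theta\sum_tc(P_t)\le1$, at least $1/(2\theta)$ of these paths have cost at most 2. Each such path lies in $\mathcal A'$ and has cost at least $\varepsilon$. Let $P'_t$ be its minimal final segment of cost at least $\varepsilon$.

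The head of every arc of $P'_t$ is at distance less than $\varepsilon$ from $t$. The piece containing that arc therefore has its index in $I(t)\subseteq J$. As $x$ carries all the paths simultaneously,

$$v(J)\ \ge\ \theta\sum_{t\,:\,c(P_t)\le2}c(P'_t)\ \ge\ \theta\cdot\frac1{2\theta}\cdot\varepsilon ,$$

which proves (3).

Now choose $J$ at random, including each index independently with probability $\eta=\varepsilon/8$. Fix $t\in S'$. The event $t\in S(J)$ has probability at least $\eta^\gamma$. Conditioned on it, (2) shows that the expectation of $v(J)$ is at most $\eta+\gamma\cdot\varepsilon/(8\gamma)=\varepsilon/4$. By Markov's inequality,

$$\Pr\big[\,t\in S(J)\ \text{and}\ v(J)<\varepsilon/2\,\big]\ge\eta^\gamma/2 .$$

By (3), fewer than $1/\theta$ of these events can occur together. Summing over $t\in S'$ gives $|S'|\eta^\gamma/2\le1/\theta$. Thus $b(S')\le2\theta|S'|\le4\eta^{-\gamma}$. ■

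The subnetworks yield static routings of both kinds.

**Corollary 1** *Under the hypotheses of Lemma 3, let $\pi_1=1/\gamma$ and $\pi_2=\ln(1/\varepsilon)/\gamma$. Then, for $j=1,2$,*

$$OPT_j(S)\le\pi_j\big(3c(\mathcal A_\theta)+48\gamma/\varepsilon\big)+2\varepsilon\,b(S)+4(8/\varepsilon)^\gamma+2 . \tag{4}$$

**Proof.** By Lemma 1, $S'$ can be served at cost at most $1+4(8/\varepsilon)^\gamma$. For each $t\in S\setminus S'$, fix $\gamma$ indices with $\mathrm{dist}(Q_i,t)<\varepsilon$. Each index gives a route to $t$, made of a path inside $Q_i$ followed by an *access path* of cost less than $\varepsilon$. Removing cycles from a route can only decrease the loads. Below, capacities installed on the same arc are added.

For $j=1$, split the demand of $t$ equally among its $\gamma$ routes. Since the total demand is at most 1, it suffices to install $1/\gamma$ on each $Q_i$, and $b_t/\gamma$ on each access path of $t$. The cost is at most $\pi_1\sum_ic(Q_i)+\varepsilon b(S)$.

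For $j=2$, select each $Q_i$ independently with probability $\min\{1,\pi_2\}$, and install capacity 1 on the selected ones. If one of the $\gamma$ subnetworks of $t$ is selected, use one such route and reserve $b_t$ on its access path. Otherwise, reserve $b_t$ on a shortest $r$–$t$ path. The latter case has probability at most $e^{-\pi_2\gamma}=\varepsilon$. By Lemma 1, the expected cost is at most

$$\pi_2\sum_ic(Q_i)+\varepsilon b(S)+\varepsilon\big(1+b(S)\big),$$

and some outcome costs no more than this. In both cases (4) follows. ■

**Lemma 4** *If $h$ is $j$-admissible, then $\rho_j(\mathcal D)=O(h)$.*

**Proof.** Let $x$ be a normalized solution. We have to show that $OPT_j(\mathcal T)=O(h)$. By Lemma 1, the receivers with $b_t\ge1/(20h)$ can be served at cost at most $20h$. By Lemma 1 and (1), those with $b_t\le1/(h\ln h)$ can be served at cost at most $1+eh$.

Divide the remaining receivers into classes $S_\theta$ according to $\theta\le b_t<2\theta$, where $\theta$ is a power of two. A non-empty class satisfies

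$$\frac1{2h\ln h}<\theta<\frac1{20h},$$

so there are at most $\ln h$ such classes. For each of them put

$$\alpha=(2\theta h\ln h)^{1/j},\qquad\varepsilon=e^{-2\alpha},\qquad\gamma=\Big\lfloor\frac{\ln h}{10\alpha}\Big\rfloor .$$

Then $1<\alpha\le\alpha^j<(\ln h)/10$. It follows that $\gamma\ge1$, $\gamma\ge(\ln h)/(20\alpha)$ and $1/\varepsilon\le h^{1/5}$. Moreover,

$$\pi_j=\frac{(2\alpha)^{j-1}}{\gamma}\le\frac{40\alpha^j}{\ln h}=80\,\theta h,\qquad \pi_j\gamma\le\ln h,\qquad(8/\varepsilon)^\gamma\le e^{5\alpha\gamma}\le\sqrt h .$$

Since $2\theta\le1/h$, condition (1) gives $b(S_\theta)\le L(2\theta)\le he^\alpha$. Substituting in (4),

$$OPT_j(S_\theta)\le240\,h\,\theta\,c(\mathcal A_\theta)+2he^{-\alpha}+\big(48h^{1/5}\ln h+4\sqrt h+2\big).$$

Now add over the classes. The first terms contribute at most $480h$, by part 3 of Lemma 1. The values of $\alpha$ exceed 1 and differ pairwise by a factor of at least $\sqrt2$, so the second terms contribute at most $2h\sum_{i\ge0}\exp(-2^{i/2})=O(h)$. The last terms contribute $O(\sqrt h\,\ln h)=O(h)$. Subadditivity completes the proof. ■

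### 3.2 The lower bound

**Lemma 5** *There is an absolute constant $h_0\ge3$ such that, if $h\ge h_0$ is not $j$-admissible, then $\rho_j(\mathcal D)\ge h/84$.*

**Proof.** Let $\theta_0\le1/h$ violate (1). Put $\theta=\max\{\theta_0,1/(h\ln h)\}$ and $\alpha=(\theta h\ln h)^{1/j}$. Either $\theta=\theta_0$ or $\alpha=1$, and in both cases

$$1\le\alpha\le\alpha^j\le\ln h,\qquad L(\theta)\ge he^{\alpha-1}.$$

Define

$$N=\Big\lceil\frac{he^\alpha}{6\theta}\Big\rceil,\qquad s=\Big\lceil\frac1\theta\Big\rceil,\qquad M=\lceil e^{\alpha/2}s\rceil,\qquad\delta=2+\Big\lceil\frac{4\ln h}{\alpha}\Big\rceil .$$

We have $e^{\alpha/2}\le\theta M\le2e^{\alpha/2}$, and

$$\frac{he^{\alpha/2}}{12}\le\frac NM\le h^{3/2},\qquad M\le2h^{3/2}\ln h,\qquad\delta\le\frac{7\ln h}{\alpha}. \tag{5}$$

*The network.* Group the receivers with $b_t\le\theta$ greedily into *bundles* of total bound in $[\theta,2\theta)$, leaving a remainder of total bound less than $\theta$. This gives at least $he^\alpha/(2e\theta)-1/2$ bundles. As $2e<6$, for large $h$ we can keep exactly $N$ of them.

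Create $M$ *middle nodes* $u$, each entered by an arc $(r,u)$ of cost 1. All the other arcs have cost 0. Each bundle gets a node, with arcs to its receivers. It draws $\delta$ middle nodes uniformly and independently, with repetition, and its node is entered by an arc from each of them. These are the *neighbors* of the bundle. The receivers outside the $N$ bundles are joined directly to $r$, and can be ignored.

Let $p=\alpha/(4\delta)$. For large $h$, some outcome has the following properties:

- (a) for $i\le s$, any $i$ bundles have at least $i$ neighbors altogether;
- (b) each middle node is a neighbor of at most $\Delta=2N\delta/M$ bundles;
- (c) if $j=2$, then for each set $W$ of at most $pM$ middle nodes, at least $Ne^{-\alpha/2}/2$ bundles have no neighbor in $W$.

Indeed, $i\le s$ implies $(i/M)^{\delta-2}\le e^{-\alpha(\delta-2)/2}\le h^{-2}$. So (a) fails with probability at most

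$$\sum_{i=1}^s\binom Ni\binom Mi\Big(\frac iM\Big)^{\delta i}\le\sum_{i=1}^s\Big[e^2\,\frac NM\Big(\frac iM\Big)^{\delta-2}\Big]^i\le\sum_{i\ge1}\big(e^2h^{-1/2}\big)^i .$$

The number of draws of a given middle node is binomial with mean $N\delta/M\ge h/12$. By Chernoff's bound, (b) fails with probability at most $Me^{-h/36}$.

If $j=2$, then $p\le\alpha^2/(16\ln h)\le1/16$. The number of bundles avoiding a given $W$ is then binomial with mean at least

$$N(1-p)^\delta\ge Ne^{-2p\delta}=Ne^{-\alpha/2}\ge hM/12 .$$

By Chernoff's bound again, (c) fails with probability at most $2^Me^{-hM/96}$. In view of (5), the three probabilities tend to zero as $h\to\infty$, uniformly in $\theta$. Fix an outcome satisfying (a)–(c).

*Dynamic routing.* Let $d\in\mathcal D$. Any $i$ bundles have total demand at most $\min\{2\theta i,1\}\le2\theta\min\{i,s\}$, and by (a) they have at least $\min\{i,s\}$ neighbors. By the max-flow min-cut theorem, $d$ can be routed with load at most $2\theta$ on each arc $(r,u)$. The bundled receivers have demands at most $\theta$, so Theorem 1 gives an unsplittable routing with load at most $3\theta$ on these arcs. Since the bundled receivers are at distance 1 from $r$, we obtain

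$$0<OPT(G\ dyn)\le3\theta M. \tag{6}$$

*Static routing, $j=1$.* Let $x$ carry all of $\mathcal D$ under a template $y$, and put $\lambda=\min\{1,1/(2\theta\Delta)\}$. Fix a middle node $u$. By (b), the vector equal to $\lambda b_t$ on the receivers reachable from $u$, and zero elsewhere, belongs to $\mathcal D$. No other receiver uses $(r,u)$, and so $x_{ru}\ge\lambda\sum_tb_ty^t_{ru}$. Adding over $u$ gives

$$OPT(F)\ge\lambda N\theta=\min\{N\theta,\ M/(4\delta)\}.$$

From (5), (6) and $\alpha=\theta h\ln h$ we get

$$\frac{OPT(F)}{OPT(G\ dyn)}\ge\min\Big\{\frac N{3M},\frac1{12\theta\delta}\Big\}\ge\min\Big\{\frac h{36},\frac{\alpha}{84\,\theta\ln h}\Big\}=\frac h{84}.$$

*Static routing, $j=2$.* Given an unsplittable template, let $\mathcal T_u$ be the set of receivers routed through $u$. The arc $(r,u)$ needs capacity $\min\{1,b(\mathcal T_u)\}$. Let $W=\{u:b(\mathcal T_u)\ge1\}$. If $|W|>pM$, the cost exceeds $pM$. Otherwise, by (c), it is at least $\sum_{u\notin W}b(\mathcal T_u)\ge\theta Ne^{-\alpha/2}/2$. From (5), (6) and $\alpha^2=\theta h\ln h$ we get

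$$\frac{OPT(G)}{OPT(G\ dyn)}\ge\min\Big\{\frac p{3\theta},\frac{Ne^{-\alpha/2}}{6M}\Big\}\ge\min\Big\{\frac{\alpha^2}{84\,\theta\ln h},\frac h{72}\Big\}=\frac h{84}.\qquad■$$

Together, the two bounds give the main result.

**Theorem 2** *For every single-source Hose polyhedron $\mathcal D$, the losses of static routing over directed networks satisfy*

$$\rho_1(\mathcal D)=\Theta\big(h_1(\mathcal D)\big),\qquad\rho_2(\mathcal D)=\Theta\big(h_2(\mathcal D)\big),$$

*with constants independent of $\mathcal D$.*

**Proof.** The upper bounds follow from Lemma 4. If $h_j(\mathcal D)\ge2h_0$, apply Lemma 5 with $h=h_j(\mathcal D)/2$. Otherwise, $\rho_j(\mathcal D)\ge1\ge h_j(\mathcal D)/(2h_0)$. ■

## 4 Special cases

### 4.1 Equal receiver bounds

Let $\mathcal D_{k,B}$ be the polyhedron with $k$ receivers and $b_t=1/B$ for all $t$. Up to scaling, the receivers have bound 1 and the source has bound $B$.

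**Theorem 3** *Let $k\ge3$, $1\le B\le k$ and $\Lambda=\ln(2+k\ln k/B^2)$. For $j=1,2$,*

$$\rho_j(\mathcal D_{k,B})=\Theta\Big(\min\Big\{B,\ \frac kB,\ \frac{B\Lambda^j}{\ln k}\Big\}\Big). \tag{7}$$

**Proof.** For bounded $k$ both sides are $\Theta(1)$, so assume that $k$ is large. Here $L(\theta)$ is 0 for $\theta<1/B$, and $k/B$ otherwise. Let $g\in[1,k/B]$ be the unique solution of

$$g\exp\big((g\ln g/B)^{1/j}\big)=k/B. \tag{8}$$

A number $h\ge3$ is $j$-admissible exactly when $h>B$ or $h\ge g$. By Theorem 2, $\rho_j=\Theta(\min\{B,g\})$. If $g\le B$, the left side of (8) is at most $eg^2$. Hence, in all cases,

$$g\ge\min\big\{B,\sqrt{k/(eB)}\big\}. \tag{9}$$

If $B\le k^{1/4}$, then (9) gives $\rho_j=\Theta(B)$. This agrees with (7), since $\Lambda\ge\max\{1,(\ln k)/2\}$.

If $B\ge k^{3/4}$, then $g\ln g\le B$, and (8) gives $g=\Theta(k/B)$. This agrees with (7), since $\Lambda=\Theta(1)$ and $k/B=O(B/\ln k)$.

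In the remaining range, (9) gives $\ln g=\Theta(\ln k)$. Put $u=(g\ln g/B)^{1/j}$ and $z=k\ln k/B^2$. By (8),

$$u^je^u=k\ln g/B^2=\Theta(z).$$

Thus $u^j=\Theta(z)$ for $z\le1$, and $u=\Theta(\Lambda)$ for $z\ge1$. In both cases $u^j=\Theta(\min\{z,\Lambda^j\})$. Therefore $g=Bu^j/\ln g=\Theta(\min\{k/B,\ B\Lambda^j/\ln k\})$. ■

The following orders of growth show that the two losses can differ by an unbounded factor.

| Source bound $B$ | $\rho_1$ | $\rho_2$ |
|---|---|---|
| $k^\beta$, with $0\le\beta<1/2$ fixed | $B$ | $B$ |
| $\sqrt k\,e^{-\sqrt{\ln k}}$ | $B/\sqrt{\ln k}$ | $B$ |
| $\sqrt k$ | $\sqrt k\,\ln\ln k/\ln k$ | $\sqrt k\,(\ln\ln k)^2/\ln k$ |
| between $\sqrt{k\ln k}$ and $k$ | $k/B$ | $k/B$ |

### 4.2 The worst bounds for a given number of receivers

**Theorem 4** *For $k\ge3$ and $j=1,2$, the supremum of $\rho_j(\mathcal D)$ over the single-source Hose polyhedra with $k$ receivers is $\Theta(\sqrt{k/\ln k})$.*

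**Proof.** Let $h\ge3$ be the least number with $h^2\ln h\ge k$, so that $h=\Theta(\sqrt{k/\ln k})$. Since $u^j\le e^u$ for $u\ge0$, every such polyhedron satisfies

$$L(\theta)\le k\theta\le h\cdot\theta h\ln h\le h\exp\big((\theta h\ln h)^{1/j}\big).$$

Thus $h$ is $j$-admissible, and Lemma 4 gives the upper bound. For the lower bound, take $B=\sqrt{k\ln k}$ in Theorem 3. ■

## 5 Some examples

The first example shows that Theorem 4 fails if the dynamic routing is splittable. Let $B\ge2$ be an integer, let $k=B^2$, and consider $\mathcal D_{k,B}$. For each of the $M=\binom kB$ sets of $B$ receivers, create a middle node $u$, an arc $(r,u)$ of cost 1, and arcs of cost 0 from $u$ to the receivers in the set.

Any $i$ receivers have total demand at most $\min\{1,i/B\}$. The fraction of middle nodes adjacent to at least one of them is at least

$$1-(1-i/k)^B\ge1-e^{-i/B}\ge\tfrac12\min\{1,i/B\}.$$

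So capacity $2/M$ on each arc $(r,u)$ suffices, and $OPT(F\ dyn)\le2$. On the other hand, the receivers adjacent to $u$ may all be at their bounds together. A static solution therefore has $x_{ru}\ge\sum_ty^t_{ru}/B$. Adding over $u$ gives $OPT(F)\ge\sqrt k$, and the ratio is at least $\sqrt k/2$.

The second example shows that Theorem 4 does not extend to arbitrary single-source polyhedra. It uses the network of Azar et al. [2]. There are $m$ middle nodes, entered from $r$ by arcs of cost 1. For each pair of middle nodes there is a receiver, entered from both by arcs of cost 0, so that $k=\binom m2$. Let the polyhedron consist of all the demands which have a splittable routing with load at most 1 on each arc $(r,u)$.

No demand exceeds 2, so Theorem 1 gives $OPT(G\ dyn)\le3m$. For each $u$, the vector with unit demand on the $m-1$ receivers $\{u,v\}$ is in the polyhedron, because $\{u,v\}$ can be served through $v$. A static solution must then have $x_{ru}\ge\sum_ty^t_{ru}$, whence $OPT(F)\ge k$. The ratio is at least $(m-1)/6=\Omega(\sqrt k)$.

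## 6 Conclusions

For every single-source Hose polyhedron we have determined, within constant factors, how much unsplittable dynamic routing can save over static routing in a directed network. The answer can be read from the receiver bounds through condition (1), and its largest order is $\sqrt{k/\ln k}$.

The case $j=1$ settles, up to constants, one direction of the comparison between $OPT(F)$ and $OPT(G\ dyn)$ raised in [6], for directed networks under this model. In the other direction, when all $b_t=1$, the ratio $OPT(G\ dyn)/OPT(F)$ is the integrality gap of the flow relaxation of the directed Steiner tree problem, which can be $\Omega(\sqrt k)$ [13].

We leave two questions open:

- what replaces condition (1) in undirected networks, where the loss is $O(\log n)$;
- which other families of demand polyhedra have loss $o(\sqrt k)$ with respect to unsplittable dynamic routing.
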